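# Chance-Constrained Spanning Network Design at Polynomially Small Risk: A Constant-Factor Approximation for Comparable Failure Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of buying a cheapest set of edges that keeps all $n$ nodes of a graph connected with probability at least $1-\epsilon$ when edges fail independently. We assume that $\epsilon\le n^{-\gamma}$ for a fixed $\gamma>0$. When the failure probabilities are equal, or are bounded powers of one another, we give a randomized polynomial-time algorithm whose expected cost is within a constant factor of the optimum and whose design fails with probability at most $(1+o(1))\epsilon$. For arbitrary failure probabilities the factor is $O(\log\log\log(1/\epsilon))$. For any fixed $\eta>0$, a second algorithm has expected cost within a factor $1+\eta$ of the optimum, and its design fails with probability $O(\epsilon)$ if the failure probabilities are bounded away from zero. Both algorithms round formulations that use no scenarios.

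**Keywords:** Stochastic network design, Chance constraint, All-terminal reliability, Approximation algorithm

## 1 Introduction

A network is usually protected against failures by prescribing its edge connectivity. This requirement has good algorithms. The minimum-cost $k$-edge-connected spanning subgraph problem has a 2-approximation (Khuller and Vishkin [16]), and the optimal cost can be matched if connectivity $k-10$ is accepted (Hershkowitz et al. [11]).

Connectivity is only a proxy for the probability that the network stays connected. Song and Luedtke [25] constrain that probability directly, for two nodes and for all nodes, and Song and Zhang [26] do so for a general terminal set. They sample failure scenarios and solve the resulting integer programs by branch-and-cut. Song and Zhang report that large root gaps remain, and they ask for inequalities that join the chance constraint to the network structure. Other work includes exact enumerative methods (Jan et al. [13]), methods for series-parallel graphs (Barrera et al. [3]), and the heuristics surveyed in [3]. We know of no earlier constant-factor guarantee on general graphs, even for identical failure probabilities.

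We consider the case in which every node is a terminal, and we work with the true distribution instead of a sample. Let $G=(V,E)$ be a loopless multigraph with $n\ge2$ nodes and $m$ edges. Edge $e$ can be bought once, at cost $c_e\ge0$, and fails independently with probability $p_e\in(0,1)$. Let $u(Q)$ be the probability that the surviving edges of $Q\subseteq E$ do not connect $V$. The problem is

$$\mathrm{OPT}=\min_{Q\subseteq E}\Big\{\sum_{e\in Q}c_e \;\Big|\; u(Q)\le\epsilon\Big\}. \tag{1}$$

We assume throughout that (1) is feasible and that $\epsilon\le n^{-\gamma}$ for a fixed $\gamma\in(0,1]$. Constants and the exponents of running times depend on $\gamma$.

Problem (1) does not reduce to choosing a connectivity level. Two designs with the same connectivity can differ in risk by a factor of order $n^2$, and one more unit of connectivity can be arbitrarily expensive or unavailable. A design must decide which small cuts to reinforce, and by how much. We nevertheless obtain counterparts of both results for edge connectivity.

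- **Constant factor (Theorem 2).** Suppose that the $p_e$ are equal, or all lie in $[p^L,p]$ for a fixed $L$ and any $p$. We find a design of expected cost $O(\mathrm{OPT})$ and risk $(1+o(1))\epsilon$. For arbitrary $p_e$, the same risk is reached at expected cost $O(\log\log\log(1/\epsilon))\,\mathrm{OPT}$.
- **Arbitrary probabilities (Corollary 1).** For fixed $\eta>0$ and arbitrary $p_e$, expected cost $O(\mathrm{OPT})$ suffices for risk $O(\epsilon^{1-\eta})$.
- **Near-optimal cost (Theorem 3).** For fixed $\eta>0$, expected cost $(1+\eta)\mathrm{OPT}$ suffices for risk $O(\epsilon)\,(\min_e p_e)^{-O(1)}$.

Some slack in the risk is natural, since evaluating $u$ is #P-hard (Provan and Ball [24]). The constant in the first result cannot be brought arbitrarily close to 1 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, take $p_e=m^{-3}$ and $\epsilon=m^{-4}$. Every 2-edge-connected design is feasible and every other design has risk at least $m\epsilon$, so (1) contains an APX-hard problem (Pritchard [23]).

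In Section 2, we replace the chance constraint by a sum over polynomially many cuts and derive valid inequalities from it. In Section 3, we prove the main tool, which rounds an arbitrary fractional design on all near-minimum cuts of a graph at once. In Section 4, we combine the two to obtain the algorithms.

## 2 Problem formulations

Fix a root node. A *cut* is a nonempty set $S$ of nodes that avoids the root, and $\delta(S)$ is the set of edges with exactly one end in $S$. We write $x(F)=\sum_{e\in F}x_e$ and

$$w_e=\ln(1/p_e),\qquad \lambda=\ln(1/\epsilon).$$

We use two standard facts.

**(F1)** If every cut has weight at least 1 and $\alpha$ is a fixed positive integer, then at most $n^{2\alpha}$ cuts have weight at most $\alpha$, and they can be listed in polynomial time (Karger [14], Nagamochi et al. [20]).

**(F2)** A $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees (Nash-Williams [21]). Hence, if $a\ge0$ and $a(\delta(S))\ge1$ for all cuts, some random spanning tree contains each edge $e$ with probability at most $2a_e$.

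### 2.1 Scenario-based formulations

The stronger of the two formulations in [26] imposes directed cut constraints in each retained scenario. Its relaxation has an unbounded gap even when all scenarios are included.

Take the complete graph with unit costs, $p_e=1/2$ and $\epsilon=1/n$. Every node needs degree at least $\log_2n$, so $\mathrm{OPT}\ge\frac n2\log_2n$. By the Chernoff bound, the surviving graph has a cut with fewer than $n/8$ edges with probability at most $\sum_{s\ge1}n^se^{-sn/32}$, which is below $1/n$ for large $n$. In every other scenario, the value $8/n$ on both orientations of each surviving edge satisfies the directed cut constraints. Thus $x_e=16/n$ is feasible for the relaxation, at cost $O(n)$.

### 2.2 The cut-sum formulation

For $v\in\mathbb R_+^E$, let each edge fail independently with probability $e^{-v_e}$. Let $K$ be the number of components of the surviving graph, and put

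$$u(v)=\mathbb P(K\ge2),\qquad Z(v)=\sum_S e^{-v(\delta(S))}.$$

A design $Q$ corresponds to the vector that equals $w$ on $Q$ and $0$ elsewhere. A cut *fails* if all its edges fail. Exactly $2^{K-1}-1$ cuts fail, and $Z(v)\ge u(v)$ is their expected number.

Karger [14] showed that near-minimum cuts govern $u$ when a minimum cut fails with probability at most $n^{-2-\Omega(1)}$. Harris and Srinivasan [9] and Cen et al. [5] compare $Z$ with $u$ under hypotheses of that kind. We need such comparisons for every $\gamma>0$.

**Lemma 1.** *Let $u(v)\le\epsilon\le1/4$, let $k\ge1$ be an integer, and put $N=2^{4k}$. Let $Z_k$ be the part of $Z(v)$ that comes from cuts with $v(\delta(S))\le k\lambda$. Then*

$$Z_k\le N\epsilon\qquad\text{and}\qquad \big(1-2N\epsilon^{1/(4N)}\big)Z_k\le\epsilon .$$

*Proof.* Fix $S$ with $v(\delta(S))\le k\lambda$, and expose the edges outside $\delta(S)$. If the survivors among them leave at least $4k$ components, then some component $C$ has $v(\delta(C)\cap\delta(S))\le\lambda/2$. With probability at least $\sqrt\epsilon$, this component stays isolated when $\delta(S)$ is exposed. Since $u(v)\le\epsilon$, we get

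$$\mathbb P(K\ge4k\mid S\text{ fails})\le\sqrt\epsilon. \tag{2}$$

Hence $\mathbb P(S\text{ fails})\le2\,\mathbb P(S\text{ fails},\,K<4k)$. Fewer than $N/2$ cuts fail when $K<4k$, so summing over $S$ gives the first inequality.

For the second inequality, order all cuts by nondecreasing weight. Every cut has weight at least $\lambda$, because $u(v)\le\epsilon$. If $S'$ comes after $S$, then

$$v(\delta(S')\setminus\delta(S))\ge\tfrac12 v(\delta(S\triangle S'))\ge\lambda/2.$$

Thus, conditional on the failure of $S$, each later cut fails with probability at most $\sqrt\epsilon$.

Put $q=\epsilon^{1/(4N)}$. Collect the later cuts into groups, closing a group as soon as the conditional probability that one of its members fails reaches $q$. For a closed group this probability lies in $[q,2q]$. Suppose that there are $N$ closed groups. Increasing events in a product space are positively correlated (Harris [10]), so with conditional probability at least $q^N>\sqrt\epsilon$ there are $N$ distinct failed cuts. That forces $K\ge4k$ and contradicts (2).

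There are therefore at most $N$ groups, and some later cut fails with conditional probability at most $2Nq$. The events "$S$ is the last failed cut" are disjoint and imply disconnection. Summing their probabilities gives the second inequality. $\square$

The next lemma shows that a reliable network stays reliable when all weights shrink by a small constant fraction. It uses the continuous-time edge process of Lomonosov [18].

**Lemma 2.** *Let $\theta=4^{-8/\gamma}$. If $u(v)\le\epsilon\le n^{-\gamma}$, then $u((1-\theta)v)\le\sqrt\epsilon$.*

*Proof.* Let edge $e$ appear at an independent exponential time of rate $v_e$. The graph at time $t$ is distributed as the surviving graph for $tv$. Let $J_t$ be its number of components that avoid the root. Write the total weight of the edges between components as $J_tD_t$, with $D_t=0$ if $J_t=0$.

Put $s=\gamma/4$ and $f(t)=\mathbb E[J_t^s]>0$. The count $J_t$ drops by one at rate $J_tD_t$, and $j^s-(j-1)^s\ge sj^{s-1}$ for $j\ge1$. Therefore

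$$-f'(t)\ge s\,\mathbb E[J_t^sD_t]. \tag{3}$$

Let $t<1$ and $J_t\ge1$. A component $C$ at time $t$ is still a component at time 1 with probability $e^{-(1-t)v(\delta(C))}$. The $J_t$ components that avoid the root have average boundary weight at most $2D_t$. By Jensen's inequality, the conditional expectation of $J_1$ is at least $J_te^{-2(1-t)D_t}$. Also $J_1^s\ge J_1J_t^{s-1}$, because $J_1\le J_t$. Using Jensen's inequality again, and then (3), we obtain

$$f(1)\ge\mathbb E\big[J_t^se^{-2(1-t)D_t}\big]\ge f(t)\exp\Big(\frac{2(1-t)f'(t)}{s f(t)}\Big).$$

For $g(z)=\ln f(1-z)-\ln f(1)$, this says that $g(z)\le(2/s)\,z\,g'(z)$. So $z^{-s/2}g(z)$ is nondecreasing on $(0,1]$, and $g(\theta)\le\theta^{s/2}g(1)=g(1)/4$. Finally, $f(0)\le n^s\le\epsilon^{-1/4}$ and $f(1)\le n^su(v)\le\epsilon^{3/4}$. Hence

$$u((1-\theta)v)\le f(1-\theta)\le f(1)^{3/4}f(0)^{1/4}\le\sqrt\epsilon .\qquad\square$$

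**Proposition 1.** *There are constants $\epsilon_0,\kappa\in(0,1)$ and a positive integer $B$, depending only on $\gamma$, such that the following hold whenever $\epsilon\le\min\{\epsilon_0,n^{-\gamma}\}$.*

1. *If $u(v)\le\epsilon$, then $Z(v)\le\hat\epsilon:=\epsilon+\epsilon^{1+\kappa}$.*
2. *Suppose that $v$ gives every cut positive weight, and let $\mathcal F$ contain all cuts with $v(\delta(S))\le B\lambda$. If $\sigma:=\sum_{S\in\mathcal F}e^{-v(\delta(S))}\le\sqrt\epsilon/2$, then $u(v)\le Z(v)\le\sigma+\epsilon^2$.*

*Proof.* Let $u(v)\le\epsilon$. By Lemma 2, we can apply the first inequality of Lemma 1 to $(1-\theta)v$, with $\sqrt\epsilon$ in place of $\epsilon$ and $k=2j$. It shows that the cuts with $(j-1)\lambda<v(\delta(S))\le j\lambda$ contribute at most $2^{8j}\epsilon^{\theta(j-1)}$ to $Z(v)$. For $j\ge2$ and small $\epsilon_0$, this is at most $\epsilon^{\theta(j-1)/2}$. With $B_\gamma=\lceil10/\theta\rceil$, summing over $j>B_\gamma$ gives

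$$\sum_{S:\,v(\delta(S))>B_\gamma\lambda}e^{-v(\delta(S))}\le\epsilon^4. \tag{4}$$

Part 1 follows from (4) and the second inequality of Lemma 1, with $k=B_\gamma$, $\kappa=1/(8N)$ and $\epsilon_0$ small.

For part 2, take $B=B_{\gamma/2}$ and use (4) with $(\sqrt\epsilon,\gamma/2)$ in place of $(\epsilon,\gamma)$. For every $t\ge1$ with $u(tv)\le\sqrt\epsilon$, it gives $Z(tv)\le\sigma+\epsilon^2<\sqrt\epsilon$. The function $t\mapsto u(tv)$ is continuous and tends to 0. If $u(v)>\sqrt\epsilon$, then $u(tv)=\sqrt\epsilon$ for some $t>1$, which contradicts $u\le Z$. So we may take $t=1$. $\square$

### 2.3 A polynomial family of cuts

Part 2 of Proposition 1 needs a family that contains the light cuts of the final design. We can fix such a family in advance by first buying a cheap base. Let $\bar w_e=\min\{w_e,\lambda\}$ and $\bar w_{\max}=\max_e\bar w_e$.

**Proposition 2.** *For $0<h\le\lambda/4$, one can find in polynomial time a set $A_0\subseteq E$ such that $\bar w(A_0\cap\delta(S))\ge h$ for every cut $S$, and $c(A_0)\le4(h+\bar w_{\max})\,\mathrm{OPT}/\lambda$.*

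*Proof.* An optimal design $Q^*$ satisfies $\bar w(Q^*\cap\delta(S))\ge\lambda$ for every cut. Scan the edges in nondecreasing order of the ratio $c_e/\bar w_e$. Accept an edge if its ends are separated by a cut whose accepted $\bar w$-weight is less than $h$. If a cut ended with weight less than $h$, all its edges would have been accepted, which is impossible.

Fix $\mu>0$, and consider the moment when the edges of ratio at most $\mu$ have been scanned. Call two nodes equivalent if no cut of accepted weight less than $h$ separates them. Let there be $q$ classes, and call an edge *external* if it joins two classes. Every external edge of ratio at most $\mu$ has been accepted. Every edge accepted later is external.

Suppose that every set of at least two classes can be split into two parts with weight at most $W$ between them. By repeated splitting, the total external weight is then at most $(q-1)W$. At the chosen moment, this holds for the accepted edges with $W=h$. At the end, it holds with $W=h+\bar w_{\max}$. To see this, take the last external edge accepted within the given set of classes. If it was accepted after the chosen moment, use the cut that justified it, which splits no class. Otherwise, or if there is no such edge, the earlier split still works.

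So the accepted edges of ratio above $\mu$ weigh at most $(q-1)(h+\bar w_{\max})$. If $q\ge2$, then $Q^*$ has external weight at least $q\lambda/2$, of which at most $(q-1)h$ has ratio at most $\mu$. Thus the edges of $Q^*$ of ratio above $\mu$ weigh at least $(q-1)\lambda/4$. Integrating over $\mu$ gives the cost bound. $\square$

Given $A_0$, we use the family

$$\mathcal F=\{S\mid\bar w(A_0\cap\delta(S))\le B\lambda\}. \tag{5}$$

For every design $Q\supseteq A_0$, this family contains all cuts of weight at most $B\lambda$. By (F1), it has polynomial size when $\lambda/h$ is a constant.

### 2.4 Additional valid inequalities

The cut sum is convex in the weights, but it gives too much credit to a small fraction of a very reliable edge. We correct this by truncation, as in the knapsack-cover inequalities of Carr et al. [4]. For $A\subseteq E$, a cut $S$ and $\tau\ge1$, define

$$m_\tau(S)=\sum_{e\in\delta(S)\setminus A}\min\{w_e,\tau\}\,x_e,\qquad L_{S,\tau}(x)=e^{\,1-\tau-w(A\cap\delta(S))}\big(\tau-m_\tau(S)\big).$$

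**Proposition 3.** *Let $\epsilon\le\min\{\epsilon_0,n^{-\gamma}\}$. For any $A\subseteq E$, any family of cuts $\mathcal F'$ and any numbers $\tau_S\ge1$, the incidence vector of every feasible design satisfies the linear inequality*

$$\sum_{S\in\mathcal F'}L_{S,\tau_S}(x)\le\hat\epsilon. \tag{6}$$

*Proof.* Let $x$ be the incidence vector of a feasible $Q$. By Proposition 1, it suffices to show that $L_{S,\tau}(x)\le e^{-w(Q\cap\delta(S))}$. This is clear if $m_\tau(S)\ge\tau$. Otherwise no selected weight is truncated, so $m_\tau(S)=w((Q\cap\delta(S))\setminus A)$. Now apply $z\le e^{z-1}$ to $z=\tau-m_\tau(S)$. $\square$

## 3 Rounding on near-minimum cuts

Independent rounding with a union bound over (5) loses a factor $\log n$, as in the capacitated design algorithm of Chakrabarty et al. [6]. Our goal is a loss that does not depend on $n$. Thin tree theorems (Klein et al. [17], OpenAI [22]) bound the number of chosen edges in a cut from above. We need lower bounds, for a fractional vector that may be unrelated to the weights defining the cuts.

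We follow the quasi-uniform sampling method of Varadarajan [27] and Chan et al. [8], which Bansal and Pruhs [2] extended to multiple covering. That method needs the number of small sets to be linear in the number of elements, and near-minimum cuts do not have this property. We therefore break the cuts into pieces that do.

### 3.1 Decomposing a cut

Following Karger [15], we describe cuts by the edges in which they cross a spanning tree. Let $M\subseteq E$ and let $T$ be a spanning tree. Place the nodes on a circle in depth-first order, so that the two sides of each tree edge are arcs.

For $b\in T$, let $M_b$ be the set of edges of $M$ with one end on each side of $b$. Each side orders $M_b$ by the positions of the ends along that arc, with ties broken by a fixed order on $E$. An *end segment* is a prefix or a suffix of one of these orders. We record three properties.

**(E1)** The set $M\cap\delta(S)$ is the symmetric difference of the sets $M_b$ for $b\in T\cap\delta(S)$. Every subset of $T$ has the form $T\cap\delta(S)$, if $S=\emptyset$ is allowed.

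**(E2)** For $b\ne b'$, the set $M_b\setminus M_{b'}$ is a disjoint union of at most two end segments of $M_b$. Indeed, the side of $b'$ facing away from $b$ is a subarc of one side of $b$. So $M_b\cap M_{b'}$ is an interval in the corresponding order.

**(E3)** For $Y\subseteq M$, the end segments of size at most $D$ have at most $16D|Y|$ distinct nonempty intersections with $Y$. Indeed, the rooted subtrees form a laminar family, so they have at most $4|Y|$ distinct nonempty intersections with the set of ends of $Y$. Such an intersection determines $M_b\cap Y$ and its two orders. It remains to choose an order, one of its ends, and a length.

**Lemma 3.** *For every integer $r\ge0$ there is a constant $C_r$ with the following property. Given $M$, $T$ and an integer $d\ge1$, there is a random list of $r$ spanning trees such that the following holds for each $S$ with $|T\cap\delta(S)|\le r$ and $|M\cap\delta(S)|\le d$. With probability at least $6^{-r}$, the set $M\cap\delta(S)$ is a symmetric difference of at most $4r^2$ end segments of the listed trees, each of size at most $C_rd$.*

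*Proof.* We use induction on $r$. For $r=0$ the set $\delta(S)$ is empty. Let $r\ge1$.

*The construction.* Form $Y\subseteq M$ by taking each edge independently with probability $1/(4d)$. Group the tree edges $b$ with $M_b\cap Y\neq\emptyset$ according to the set $M_b\cap Y$. In each group choose a representative that minimizes $|M_b|$, and write $b^*$ for the representative of $b$.

In the graph $(V,T\cup Y)$, contract $Y$ and all tree edges that are not representatives. By (E1), a one-edge cut of the resulting graph would be a representative with $M_b\cap Y=\emptyset$. A two-edge cut would consist of two representatives from the same group. So the graph is 3-edge-connected or has a single node.

As in Jaeger [12], doubling its edges and applying (F2) gives three spanning trees with no edge common to all three. Choose one of them uniformly, and extend it by contracted edges to a spanning tree $T'$ on $V$. Put $D=16rd$. The list consists of $T$ followed by the list for $(M,T',r-1,d+4rD)$.

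*The analysis.* Fix $S$, and consider the following two events.

- The set $Y$ misses $\delta(S)$.
- For every $b\in T\cap\delta(S)$, the set $Y$ meets every end segment of $M_b$ of size exactly $D$.

They fail with probabilities at most $1/4$ and $4re^{-4r}<1/4$, respectively. Assume that both hold, and let $b\in T\cap\delta(S)$. Then every end segment of $M_b$ that misses $Y$ has size less than $D$.

If $M_b\cap Y=\emptyset$, then $M_b$ is itself an end segment of size less than $D$. Otherwise $M_b\setminus M_{b^*}$ misses $Y$, so by (E2) it has size less than $2D$. The choice of $b^*$ gives $|M_{b^*}\setminus M_b|\le|M_b\setminus M_{b^*}|$. By (E2) again, $M_b\triangle M_{b^*}$ is a disjoint union of at most four end segments, of total size at most $4D$.

In $T\cap\delta(S)$, delete the edges of the first kind, replace each edge of the second kind by its representative, and cancel repetitions in pairs. The result is $T\cap\delta(S')$ for some $S'$. By (E1), the sets $M\cap\delta(S)$ and $M\cap\delta(S')$ differ by a symmetric difference of at most $4r$ end segments, of total size at most $4rD$, all of which miss $Y$. In particular, $|M\cap\delta(S')|\le d+4rD$.

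No contracted edge crosses $S'$. So $T'\cap\delta(S')$ is contained in $T\cap\delta(S')$, a set of at most $r$ representatives. If that set is nonempty, then $T'$ omits a given member of it with probability at least $1/3$. Altogether, with probability at least $1/6$, both events hold and $|T'\cap\delta(S')|\le r-1$. The induction hypothesis then applies to $S'$, and $4r+4(r-1)^2\le4r^2$. $\square$

### 3.2 The rounding theorem

For the rest of this section, fix a positive integer $\alpha$ and weights $a\ge0$ with $a(\delta(S))\ge1$ for every cut. Let $E_1,\dots,E_q\subseteq E$ be given sets, with each edge in at most $P$ of them, where $P\ge1$. A *test set* is a set $\delta(S)\cap E_i$ with $a(\delta(S))\le\alpha$. By (F1), the test sets can be listed in polynomial time.

**Lemma 4.** *There is a constant $C=C(\alpha)$ with the following property. Given $M\subseteq E$ and $\beta\in(0,1/2]$, a randomized polynomial-time algorithm finds $M^+\subseteq M$ with $\mathbb E\,c(M^+)\le(\frac12+\beta)c(M)$ such that, in every outcome, each test set $X$ satisfies*

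$$|M^+\cap X|\ge(\tfrac12-\beta)|M\cap X|-d_0,\qquad\text{where } d_0=C\beta^{-3}\ln(2P).$$

*Proof.* *The algorithm.* Form $M^0$ by taking each edge of $M$ independently with probability $1/2$. For each $i$ and each power of two $d$ with $d_0\le d\le2m$, let $\mathcal X$ consist of the sets $X=M\cap\delta(S)\cap E_i$ with $a(\delta(S))\le\alpha$ and $d/2<|X|\le d$. Solve the linear program

$$\min\Big\{c^\top z\;\Big|\;z\in[0,1]^{M\cap E_i},\ \ |X\cap M^0|+z(X\setminus M^0)\ge\frac{|X|}2-\frac{\beta d}4\ \ \forall X\in\mathcal X\Big\}. \tag{7}$$

Select the edges with $z_e\ge\beta/4$. They cost at most $4/\beta$ times the value of (7). Let $M^+$ consist of $M^0$ and all selected edges.

The unselected edges contribute at most $\beta d/4$ to a constraint of (7). So each $X\in\mathcal X$ has $|M^+\cap X|\ge|X|/2-\beta d/2\ge(\frac12-\beta)|X|$. Test sets that meet $M$ in at most $d_0$ edges need no attention. It remains to bound the expected value of (7). The trees below serve only for this analysis.

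*Pieces.* Fix $i$ and $d$. Put $M'=M\cap E_i$, $r=4\alpha$, $k=4r^2$ and $D=C_rd$. Independently of $M^0$, draw a tree $T$ as in (F2), and then draw the list of Lemma 3 for $(M',T,r,d)$. By Markov's inequality, a cut with $a(\delta(S))\le\alpha$ crosses $T$ at most $r$ times with probability at least $1/2$. So each $X\in\mathcal X$ *decomposes* with probability at least $\pi=6^{-r}/2$. This means that $X=B_1\triangle\cdots\triangle B_k$ for end segments $B_j$ of size at most $D$, possibly empty.

For any sequence $B_1,\dots,B_k$ of such segments, the sets

$$\big((B_1\triangle\cdots\triangle B_k)\cap B_j\big)\setminus(B_1\cup\dots\cup B_{j-1}),\qquad j=1,\dots,k,$$

partition its symmetric difference. Call every set of this form with at most $d$ elements a *piece*.

For $Y\subseteq M'$, the intersection of a piece with $Y$ is determined by $j$, by $B_j\cap Y$, and by the intersections of the other segments with $B_j\cap Y$. By (E3), the number of distinct nonempty intersections is at most

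$$k\cdot16rD|Y|\cdot(16rD^2+1)^k=:N_d\,|Y|.$$

For fixed $\alpha$, the factor $N_d$ is a polynomial in $d$.

*Repairing the pieces.* Order $M'$ by nonincreasing cost. Call an initial segment $I$ of a piece, in this order, *deficient* if $|I\cap M^0|<|I|/2-\beta d/(4k)$. By Hoeffding's inequality, this happens with probability at most $e^{-\beta^2d/(8k^2)}$. Let $F$ consist of the last elements of all deficient initial segments.

In a piece $\Pi$, every element after the longest non-deficient initial segment belongs to $F$. Therefore

$$|\Pi\cap(M^0\cup F)|\ge|\Pi|/2-\beta d/(4k). \tag{8}$$

For every $j$, at most $dN_d\,j$ distinct initial segments end among the first $j$ edges of $M'$. Summation by parts shows that the costs of the last elements, summed over all distinct initial segments, total at most $dN_d\,c(M')$. Hence

$$\mathbb E\,c(F)\le dN_d\,e^{-\beta^2d/(8k^2)}\,c(M').$$

*Averaging over the trees.* Fix $M^0$ and put $z_e=\min\{1,\mathbb P(e\in F)/\pi\}$, where the probability is over the trees. For every $X\in\mathcal X$ we have $z_e\ge\mathbb P(e\in F\mid X\text{ decomposes})$. Summing (8) over the $k$ pieces of $X$ and taking this conditional expectation shows that $z$ is feasible for (7).

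Since $\sum_ic(M\cap E_i)\le P\,c(M)$, the expected cost of all selected edges is at most

$$\frac{4P}{\beta\pi}\sum_{d\ge d_0}dN_d\,e^{-\beta^2d/(8k^2)}\,c(M).$$

For $d\ge d_0$ and large $C$, we have $\beta^2d\ge C\ln(2P)$, $\beta^2d\ge d^{1/3}$ and $\beta^{-2}\le d$. Use half of the exponent to cancel $P$. The bound is then at most

$$\beta\,c(M)\cdot\frac4\pi\sum_{d\ge d_0}d^2N_d\,e^{-d^{1/3}/(16k^2)},$$

which is at most $\beta\,c(M)$ for large $C$. $\square$

**Theorem 1.** *For every positive integer $\alpha$ and every $\eta\in(0,1)$ there is a constant $C$ with the following property. Given test sets as above and $y\in[0,1]^E$, a randomized polynomial-time algorithm finds a subset $R$ of the support of $y$ with $\mathbb E\,c(R)\le(1+\eta)c^\top y$ such that, in every outcome, each test set $X$ satisfies*

$$|R\cap X|\ge(1-\eta)\,y(X)-C\ln(2P).$$

*Proof.* We round one binary digit at a time, as in Lovász et al. [19]. First round $y$ down to multiples of $2^{-j_0}$, where $j_0=\lceil\log_2m\rceil$. This lowers each $y(X)$ by at most 1.

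For $j=j_0,\dots,1$, let $M$ be the set of edges for which $2^jy_e$ is odd. Apply Lemma 4 with $\beta_j=\eta/(8j^2)$. Add $2^{-j}$ to $y$ on $M^+$, and subtract $2^{-j}$ on $M\setminus M^+$. The vector stays in $[0,1]^E$ and loses its last digit. At the end it is the incidence vector of a set $R$.

Before step $j$ we have $y_e\ge2^{-j}$ on $M$. So the step multiplies the expected cost by at most $1+2\beta_j$. It lowers $y(X)$ by at most $2\beta_jy(X)+O(2^{-j}\beta_j^{-3}\ln(2P))$. The theorem follows from $\sum_j2\beta_j\le\eta/2$ and $\sum_j2^{-j}j^6<\infty$. $\square$

## 4 Approximation algorithms

We describe the algorithms with real weights. To implement them, round each $w_e$ up to a rational number within $\epsilon/m$ of it. Feasible designs stay feasible, and the cut sum of any design changes by a factor of at most $e^\epsilon$, which the guarantees below absorb.

### 4.1 A constant factor

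We measure the spread of the failure probabilities by

$$\rho=\frac{\max_e\hat w_e}{\min_e\hat w_e},\qquad \hat w_e=\max\{1,\min\{w_e,\lambda\}\}.$$

Thus $\rho=1$ for identical probabilities, $\rho\le L$ if all $p_e$ lie in $[p^L,p]$, and $\rho\le\max\{1,\ln(1/\epsilon)\}$ in every case.

**Theorem 2.** *For every $\gamma\in(0,1]$ there are constants $C,\kappa>0$ and a randomized polynomial-time algorithm with the following guarantee. Given a feasible instance of (1) with $\epsilon\le n^{-\gamma}$, it returns a design $Q$ with*

$$u(Q)\le(1+C\epsilon^\kappa)\,\epsilon\quad\text{in every outcome},\qquad \mathbb E\,c(Q)\le C\ln\ln(16\rho)\cdot\mathrm{OPT}.$$

*Proof.* We may assume that $\epsilon\le\epsilon_0$ and that $\epsilon_0$ is small. Otherwise the empty design meets the guarantee for large $C$.

*Setup.* Buy $A_0$ from Proposition 2 with $h=\lambda/4$, at cost at most $5\,\mathrm{OPT}$. Define $\mathcal F$ by (5). Let $a$ equal $\bar w/h$ on $A_0$ and $0$ elsewhere, and put $\alpha=4B$. Then $\mathcal F=\{S\mid a(\delta(S))\le\alpha\}$, and $|\mathcal F|\le\epsilon^{-2\alpha/\gamma}$ by (F1).

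Let $\mathcal T$ be the set of powers of two in $[1,\lambda]$. Following the treatment of capacities by Chakrabarty et al. [7], we use two kinds of sets $E_i$:

- the nonempty classes $\{e\mid2^j\le w_e<2^{j+1}\}$, for $j\in\mathbb Z$;
- the distinct upper sets $\{e\mid w_e\ge t\}$, for $t\in\mathcal T$.

Each edge lies in at most $P=4+\log_2\rho$ of them. Let $\Gamma=O(\ln(2P))$ be the additive loss in Theorem 1 for $\eta=1/2$. Put

$$C_0=4+4\alpha/\gamma,\qquad H=16\Gamma+8C_0 .$$

*Finding a fractional design.* For $x\in[0,1]^E$, let $A=\{e\mid x_e\ge1/H\}$. For $S\in\mathcal F$, let $\tau_S$ be the least $\tau\in\mathcal T$ with $m_\tau(S)\le\tau/2$. Let $\mathcal F'$ consist of the cuts for which $\tau_S$ exists. Say that $x$ *passes* if

$$\sum_{S\in\mathcal F'}L_{S,\tau_S}(x)\le\hat\epsilon+\epsilon^2. \tag{9}$$

We use the round-or-cut method of [4]. For a budget $U$, run the ellipsoid method on

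$$\{x\in[0,1]^E\mid c^\top x\le U,\ \ x_e=0\text{ if }c_e>U\}.$$

Stop at a point of this set that passes. At a point that does not pass, return the violated inequality (6). The slack $\epsilon^2$ lets us round its coefficients to polynomially many bits while keeping it valid and violated.

If $U\ge\mathrm{OPT}$, then an optimal design satisfies every returned inequality, so the method finds a passing point in polynomial time. Try $U=0$, and then the smallest positive cost multiplied by successive powers of two. We obtain a passing $x$ with $U\le2\,\mathrm{OPT}$.

*Cuts with large fractional weight.* Apply Theorem 1 to the vector $y$ that equals $Hx$ outside $A$ and $0$ on $A$. This gives $R\subseteq E\setminus A$. Fix $S\in\mathcal F$ and $t\in\mathcal T$. Multiply the guarantee for the upper set at $t$ by $t$, and the guarantee for each class with $2^j<t$ by $2^j$. These multipliers sum to at most $2t$. On each edge, the multiplier lies between $\frac12\min\{w_e,t\}$ and $w_e$. Adding the inequalities gives

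$$w(R\cap\delta(S))\ge\tfrac H4\,m_t(S)-2t\Gamma .$$

In particular,

$$m_t(S)>t/2\quad\Longrightarrow\quad w(R\cap\delta(S))\ge C_0t. \tag{10}$$

If $S\in\mathcal F\setminus\mathcal F'$, apply (10) with the largest $t\in\mathcal T$, which exceeds $\lambda/2$. These cuts contribute at most $|\mathcal F|\,\epsilon^{C_0/2}\le\epsilon^2$ to the cut sum of $R$.

If $\tau_S\ge2$, apply (10) with $t=\tau_S/2$. It gives $w(R\cap\delta(S))\ge\tau_S$. Since $\tau_S-m_{\tau_S}(S)\ge1$, we get

$$e^{-w((A\cup R)\cap\delta(S))}\le e^{-\tau_S-w(A\cap\delta(S))}\le L_{S,\tau_S}(x). \tag{11}$$

*Cuts with small fractional weight.* For $z\in[0,1]^{E\setminus A}$, define

$$\Phi(z)=\sum_{S\in\mathcal F':\,\tau_S=1}e^{-w(A\cap\delta(S))}\prod_{e\in\delta(S)\setminus A}\big(1-(1-p_e)z_e\big).$$

Start from $z=4x$, which lies in the cube because $H\ge4$. We have $1-p_e\ge\frac12\min\{w_e,1\}$, and $m_1(S)\le1/2$ for these cuts. So the product for $S$ is at most $e^{-2m_1(S)}\le1-m_1(S)$. Hence

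$$\Phi(4x)\le\sum_{S\in\mathcal F':\,\tau_S=1}L_{S,1}(x). \tag{12}$$

We now use pipage rounding (Ageev and Sviridenko [1]). The function $\Phi$ is multilinear and nonincreasing, and its mixed second derivatives are nonnegative. It is therefore concave along any direction that raises one coordinate and lowers another.

Set the coordinates of zero cost to 1. While two coordinates are fractional, move them at constant total cost until one becomes integral, choosing the endpoint at which $\Phi$ is no larger. Round up the last fractional coordinate, if there is one. We obtain a set $R'$ with $c(R')\le5U$ whose incidence vector has $\Phi$-value at most $\Phi(4x)$.

*The design.* Return $Q=A_0\cup A\cup R\cup R'$. By (9), (11), (12) and the bound for $\mathcal F\setminus\mathcal F'$,

$$\sum_{S\in\mathcal F}e^{-w(Q\cap\delta(S))}\le\hat\epsilon+2\epsilon^2\le\sqrt\epsilon/2 .$$

Part 2 of Proposition 1 gives $u(Q)\le\hat\epsilon+3\epsilon^2\le(1+4\epsilon^\kappa)\epsilon$. Finally, $c(A)+c^\top y\le HU$, so

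$$\mathbb E\,c(Q)\le5\,\mathrm{OPT}+\tfrac32HU+5U\le(3H+15)\,\mathrm{OPT},$$

and $H=O(\ln\ln(16\rho))$. $\square$

The spread enters only through the number of thresholds in $\mathcal T$. Dropping the small thresholds removes it, at a price in risk.

**Corollary 1.** *Fix $\gamma\in(0,1]$ and $\eta\in(0,1/2)$. Given a feasible instance of (1) with $\epsilon\le n^{-\gamma}$ and arbitrary failure probabilities, a randomized polynomial-time algorithm returns $Q$ with $\mathbb E\,c(Q)=O(\mathrm{OPT})$ and $u(Q)=O(\epsilon^{1-\eta})$.*

*Proof.* Run the algorithm above with only the thresholds $t\in\mathcal T$ that are at least $\eta\lambda/8$, and omit $R'$. Then $P$ and $H$ are constants. The smallest remaining threshold $t_0$ is at most $\max\{1,\eta\lambda/4\}$. A cut with $\tau_S=t_0$ satisfies $e^{-w(A\cap\delta(S))}\le e^{t_0}L_{S,t_0}(x)$, and all other cuts are treated as before. So the cut sum over $\mathcal F$ is $O(\epsilon^{1-\eta/4})$, and part 2 of Proposition 1 applies for small $\epsilon$. $\square$

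### 4.2 Near-optimal cost

**Theorem 3.** *For every $\gamma\in(0,1]$ and $\eta>0$ there are a constant $C$ and a randomized polynomial-time algorithm with the following guarantee. Given a feasible instance of (1) with $\epsilon\le n^{-\gamma}$, and with $p_{\min}=\min_ep_e$, it returns a design $Q$ with*

$$u(Q)\le C\,p_{\min}^{-C}\,\epsilon\quad\text{in every outcome},\qquad\mathbb E\,c(Q)\le(1+\eta)\,\mathrm{OPT}.$$

*Proof.* It suffices to reach expected cost $(1+O(\eta))\mathrm{OPT}$ when $1/\eta$ is an integer at least 4. As before, we may assume that $\epsilon$ is small. Let $\Gamma\ge1$ bound the additive loss in Theorem 1 for $\alpha=B/\eta$, accuracy $\eta$ and $P=1$. Put $W=\ln(1/p_{\min})$. If $W>\eta\lambda/(4\Gamma)$, then $p_{\min}^{-4\Gamma/\eta}\epsilon>1$ and the empty design suffices. So assume that $W\le\eta\lambda/(4\Gamma)$.

Buy $A_0$ with $h=\eta\lambda$, at cost at most $8\eta\,\mathrm{OPT}$. Define $a$ and $\mathcal F$ from $A_0$ and $h$ as before. By Proposition 1, every feasible design satisfies the convex constraint

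$$\sum_{S\in\mathcal F}\exp\Big(-\sum_{e\in\delta(S)}w_ex_e\Big)\le2\epsilon .$$

Run the ellipsoid method with tangent inequalities and with budgets that grow by factors of $1+\eta$. It finds $x\in[0,1]^E$ with $c^\top x\le(1+\eta)\mathrm{OPT}$ for which the left side is at most $3\epsilon$.

Put $\xi=(1+\eta)/(1-\eta)$ and $A=\{e\mid\xi x_e\ge1\}$. Let $y=\xi x$ outside $A$ and $y=0$ on $A$. Apply Theorem 1 with the nonempty sets among the disjoint classes

$$E_j=\{e\mid W(1+\eta)^{-j-1}<w_e\le W(1+\eta)^{-j}\},\qquad j\ge0 .$$

Multiply the guarantee for $E_j$ by $W(1+\eta)^{-j-1}$ and sum over $j$. For every $S\in\mathcal F$, this gives

$$w((A\cup R)\cap\delta(S))\ge\sum_{e\in\delta(S)}w_ex_e-\Gamma W/\eta .$$

So the cut sum of $Q=A_0\cup A\cup R$ over $\mathcal F$ is at most $3\epsilon\,e^{\Gamma W/\eta}\le3\epsilon^{3/4}\le\sqrt\epsilon/2$. Part 2 of Proposition 1 gives $u(Q)\le4p_{\min}^{-\Gamma/\eta}\epsilon$. The expected cost is at most $(8\eta+(1+\eta)^2\xi)\,\mathrm{OPT}$. $\square$

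## 5 Conclusion

For spanning networks with independent edge failures and polynomially small risk, the chance constraint can be handled with guarantees similar to those known for edge connectivity. When the failure probabilities are bounded powers of one another, a constant factor in cost suffices for risk $(1+o(1))\epsilon$. When they are bounded away from zero, a factor $1+\eta$ suffices for risk $O(\epsilon)$. The constants in our proofs are large, and we make no claim about practical running times.

Our results do not cover a constant risk $\epsilon$ as $n$ grows, or networks with nonterminal nodes. We also leave open whether the factor $\ln\ln(16\rho)$ can be removed from Theorem 2.
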